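# Optimal capacity of multi-state perceptrons with monotone synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, at zero stability, a perceptron whose $N$ synapses may apply arbitrary nondecreasing functions to their inputs. The inputs are independent and either take $Q$ equiprobable values or are continuous. The outputs are independent and uniform over $S$ states. The storage probability is expressed exactly, at every size, through the rank of a matrix built from the cycles of random permutations. For fixed $S$ and $N\to\infty$, the capacity per input line is $\frac{S}{S-1}(\frac12+\dots+\frac1Q)$ when $2\le Q\le N$. For continuous inputs it is $\frac{S}{S-1}(\ln N+\ln\ln N+\gamma-1+o(1))$, with $\gamma$ Euler's constant. In both cases the transition has a Gaussian profile. We also treat the Blume-Emery-Griffiths gain function, with symmetric continuous inputs and monotone synapses that respect its spin-flip symmetry. For output activity $a\ge1/2$ it stores $(1+o(1))N\ln N/a$ patterns.

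## 1. Introduction

A perceptron with $N$ linear synapses stores $2N$ random binary associations [1,2], and half as many if the signs of the couplings are prescribed [3]. When the inputs have more than two states, a synapse need not be linear. The Blume-Emery-Griffiths (BEG) perceptron of Bollé, Pérez Castillo and Shim [4] uses this freedom: a three-state input $\sigma$ acts through both $\sigma$ and $\sigma^2$. Their replica-symmetric calculation gives capacity $2.24$ for uniform patterns, against at most $1.5$ for the three-state Ising perceptron [5]. They took this as evidence that the advantage belongs to the model rather than to a learning rule.

How far can this mechanism go as the number of input states grows? Some restriction is needed, since one arbitrary function of one continuous input stores everything. Monotonicity is the natural one: a line is excitatory or inhibitory at all input strengths. Song and Benna [6] reached the same model as a description of parallel synapses between two neurons. Their simulations show a number of stored patterns that grows faster than $N$. An analytic treatment has been reported as work in progress [7], and we know of no earlier determination of the growth law.

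Here we solve this model exactly at zero stability. Gaussian comparison theorems, including the recent ones for several fields [8], do not apply directly. The step functions that make up one synapse are strongly dependent, many of them are sparse, and their number grows with $N$. Instead we convert the storage inequalities into a random system of linear equations and compute its rank.

Several ingredients are classical. The relation between one monotone sequence and the cycles of one random permutation goes back to Sparre Andersen [9]; see [10] for its role in isotonic regression. It gives the monotone cone in $\mathbb R^Q$ the statistical dimension $H_Q=\sum_{k\le Q}1/k$, from which the leading constant for fixed $Q$ could be guessed [11]. Intersections of Weyl chambers with subspaces in general position were counted in [12]. Our cones are not in general position, so we use the Euler-characteristic argument behind the region-counting formulas of Winder and Zaslavsky [13]. The rank is then found by peeling and a first moment modulo two, as for random hypergraphs and XORSAT [14].

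Section 2 defines the model. Section 3 gives the storage probability and the capacity, and Section 4 treats the BEG gain function. Section 5 lists what remains open. The proofs are in the appendices.

## 2. The perceptron with monotone synapses

The inputs $\xi_j^\mu$, with $j=1,\dots,N$ and $\mu=1,\dots,p$, are independent and identically distributed. Either they are uniform on $Q\ge2$ ordered levels, or they have a continuous distribution function, a case we denote by $Q=\infty$. The outputs $\xi_0^\mu$ are uniform on $\{1,\dots,S\}$, $S\ge2$, and independent of each other and of the inputs.

The local field is
$$h^\mu=\sum_{j=1}^N f_j(\xi_j^\mu),\qquad f_j\ \text{nondecreasing}.\tag{1}$$
The gain function is a staircase with adjustable thresholds $t_1\le\dots\le t_{S-1}$. Put $t_0=-\infty$ and $t_S=+\infty$. Pattern $\mu$ is stored if
$$t_{s-1}<h^\mu<t_s\qquad\text{for } s=\xi_0^\mu .\tag{2}$$
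Let $P(N,p)$ be the probability that some choice of functions and thresholds stores all $p$ patterns. Declaring some lines nonincreasing in advance does not change $P$.

For $Q=2$ this is the sign-constrained perceptron. For the levels $-1,0,1$, a synapse is $J_j\sigma+K_j\sigma^2$ up to a constant, with $|K_j|\le J_j$. For $Q=\infty$ and $S=2$ it is the unrestricted model of [6].

## 3. Exact analysis

We first define a random 0–1 matrix $M$.

- For finite $Q$, put $q=Q$ and let the $\eta_j^\mu$, $j\ge1$, be uniform on $\{1,\dots,Q\}$. For $Q=\infty$, put $q=p$ and $\eta_j^\mu=\mu$.
- Let the $\eta_0^\mu$ be uniform on $\{0,\dots,S-1\}$.
- Let $\pi_1,\dots,\pi_N$ be uniform permutations of $\{1,\dots,q\}$, and let $\pi_0$ be a uniform permutation of $\{1,\dots,S-1\}$.

All these choices are independent. The rows of $M$ are indexed by $A=\{\mu:\eta_0^\mu\neq0\}$. There is one column for each cycle of each $\pi_j$, $0\le j\le N$. Its entry in row $\mu$ is $1$ exactly when $\eta_j^\mu$ belongs to that cycle. Write
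$$n=|A|,\qquad c=n-\operatorname{rank}M .$$

**Theorem 1.** *For all $N,p\ge1$, $S\ge2$ and $2\le Q\le\infty$,*
$$P(N,p)=\mathbb E\,(-1)^{c}\le\Pr(c=0).\tag{3}$$

So a pattern counts as one linear equation with probability $\rho=1-1/S$, and as none otherwise. A monotone synapse counts as one free weight for each cycle of a random permutation.

To describe the limit $N\to\infty$, put for finite $Q$
$$n_c=N(H_Q-1),\qquad v=N\sum_{k=2}^Q\frac1k\Big(1-\frac1k\Big).\tag{4}$$
For $Q=\infty$, let $y>1$ solve $y=\ln(Ny)+\gamma-2$, and put
$$n_c=Ny\,e^{1/y},\qquad v=N\ln N.\tag{5}$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix $S\ge 2$. Let $Q=\infty$, or let $2\le Q\le N$, where $Q$ may depend on $N$. Then, as $N\to\infty$,*
$$\sup_{p}\left|P(N,p)-\Phi\!\left(\frac{n_c-\rho p}{\sqrt{v+n_c/S}}\right)\right|\longrightarrow0 .\tag{6}$$

The transition takes place at $p_c=n_c/\rho$, in a window of width of order $\sqrt{p_c}$. The optimal capacity $\alpha_c=p_c/N$ is
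$$\alpha_c=\frac{S}{S-1}\times\begin{cases}H_Q-1,&2\le Q\le N,\\[2pt] \ln N+\ln\ln N+\gamma-1+o(1),&Q=\infty.\end{cases}\tag{7}$$

For binary outputs and $Q=2,3,4$ this gives $1$, $5/3$ and $13/6$. The first value is that of [3]. The last already exceeds the capacity $2$ of linear synapses with free signs. With continuous inputs the neuron stores $(2+o(1))N\ln N$ patterns, whatever the input distribution. At $N=10^4$, formula (5) evaluates to $\alpha_c\simeq22.3$.

**Corollary 3.** *Let $S$ be fixed and $N\to\infty$.*

*(a) Suppose that $Q=\infty$, or that $Q\to\infty$ with $Q\le N$. If learning may also choose the direction of monotonicity of each line, the storage threshold is still $(1+o(1))p_c$.*

*(b) For $Q=\infty$, the probability that every vector of $\mathbb R^p$ has the form (1) is $\Phi((n_c-p)/\sqrt v)+o(1)$.*

By (a), prescribing the signs costs nothing at leading order, whereas for linear synapses it costs a factor two. Part (b) gives the capacity for exact analogue outputs. It is also the interpolation threshold of additive isotonic regression with independent covariates.

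## 4. The BEG gain function

Now let the inputs have a continuous distribution that is symmetric about zero. The outputs equal $\pm1$ with probability $a/2$ each and $0$ otherwise. We replace the terms $J_j\sigma$ and $K_j\sigma^2$ of [4] by monotone synapses of the same parity:
$$h^\mu=\sum_j f_j(\xi_j^\mu),\qquad \theta^\mu=\sum_j g_j(|\xi_j^\mu|).\tag{8}$$
Here $f_j$ is odd and nondecreasing, and $g_j$ is nondecreasing. Both fields see the same inputs.

The gain function is $\operatorname{sign}(h)\,\Theta(|h|+\theta)$. An active output is stored if $\xi_0^\mu h^\mu>0$ and $|h^\mu|+\theta^\mu>0$. A zero output is stored if $|h^\mu|+\theta^\mu<0$.

**Theorem 4.** *Fix $a\in[1/2,1]$ and $\varepsilon>0$. As $N\to\infty$, the storage probability of the model (8) tends to $1$ if $p\le(1-\varepsilon)N\ln N/a$, and to $0$ if $p\ge(1+\varepsilon)N\ln N/a$.*

*If $\theta$ is restricted to an adjustable constant and $a=2/3$, the same holds with threshold $\frac34N\ln N$.*

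A constant $\theta$ gives the three-state Ising gain. For uniform outputs the second field therefore doubles the capacity, from $\frac34\ln N$ to $\frac32\ln N$. In this setting the advantage discussed in [4] is indeed intrinsic. By (7), the Ising gain reaches the same leading value $\frac32\ln N$ once its synapses are allowed an even part.

## 5. Concluding remarks

Under a monotonicity constraint, the $Q$th input state adds $1/Q$ of a free weight to each synapse, for $Q\le N$. Continuous inputs supply about $\ln N$ weights per synapse. These capacities are reached efficiently, since (1)–(2) is a linear program. By Carathéodory's theorem at most $p$ steps are needed in all the $f_j$ together. This is $O(\ln N)$ steps per line on average.

We have not treated positive stability, input noise, unequal level probabilities, or the BEG gain with $a<1/2$. For $N<Q<\infty$ we have the exact formula (3), and the continuous case gives an upper bound, but the transition is not located.

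## Appendix A. Average over the patterns

We use two Euler characteristics [15]. Both are linear functionals on the span of the indicator functions of polyhedra in $\mathbb R^D$. The first, $\chi$, equals $1$ on every nonempty closed polyhedron. The second, $\chi_c$, equals $(-1)^{\dim U}$ on every nonempty relatively open polyhedron $U$.

We separate the names of the input levels from their order. For finite $Q$, write $\xi_j^\mu=\omega_j(\eta_j^\mu)$, with independent uniform bijections $\omega_j$ onto the levels. For $Q=\infty$, let $\omega_j(\mu)$ be the rank of $\xi_j^\mu$ on line $j$.

In both cases a synapse is a vector $z_j\in\mathbb R^q$ whose entries follow the uniformly random order $\omega_j$, and $h^\mu=\sum_{j\ge1}z_j(\eta_j^\mu)$. We also list the thresholds in a vector $z_0\in\mathbb R^{S-1}$, in an independent uniform order $\omega_0$. Put $D=Nq+S-1$ and condition on the $\eta_j^\mu$, $j\ge1$.

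Let $V\subset\mathbb R^D$ be the open polyhedron on which (2) and all the orderings hold strictly. A small perturbation shows that storage is possible exactly when $V\neq\emptyset$. For $x\in\mathbb R^p$, let $V_x$ be the closed polyhedron obtained by making all inequalities weak and replacing $h^\mu$ by $h^\mu+x_\mu$.

For every vector $z$,
$$\sum_\omega \mathbf 1[z\text{ weakly ordered by }\omega]=\sum_\pi\mathbf 1[z\circ\pi=z],\tag{A1}$$
$$\sum_\omega \mathbf 1[z\text{ strictly ordered by }\omega]=\sum_\pi\operatorname{sgn}(\pi)\,\mathbf 1[z\circ\pi=z].\tag{A2}$$
Both sides of (A1) equal the order of the stabilizer of $z$. Both sides of (A2) equal $1$ if the entries of $z$ are distinct, and $0$ otherwise.

For weakly and strictly ordered thresholds, respectively,
$$\sum_s\mathbf 1[t_{s-1}\le h\le t_s]=1+\sum_{l=1}^{S-1}\mathbf 1[h=t_l],\qquad \sum_s\mathbf 1[t_{s-1}<h<t_s]=1-\sum_{l=1}^{S-1}\mathbf 1[h=t_l].\tag{A3}$$

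Average first over the outputs, using (A3). The right sides are symmetric in the thresholds, so we can then average over $\omega_0,\dots,\omega_N$, using (A1) and (A2). As functions on $\mathbb R^D$,
$$\mathbb E\,\mathbf 1_{V_x}=\mathbb E\,\mathbf 1_{L_x},\qquad \mathbb E\,\mathbf 1_V=\mathbb E\Big[(-1)^n\prod_{j=0}^N\operatorname{sgn}(\pi_j)\;\mathbf 1_{L_0}\Big],\tag{A4}$$
where
$$L_x=\{z:\ z_j\circ\pi_j=z_j\text{ for all }j,\quad h^\mu+x_\mu=z_0(\eta_0^\mu)\text{ for all }\mu\in A\}.$$
All these averages are finite sums.

If $M$ has $k$ columns, then $\prod_j\operatorname{sgn}(\pi_j)=(-1)^{D-k}$ and $\dim L_0=k-\operatorname{rank}M$. Applying $\chi_c$ to the second identity in (A4) gives $P=\mathbb E(-1)^c$.

Call $x$ *generic* if its coordinates are linearly independent over the rationals. Its restriction to $A$ then lies in no proper rational subspace, so $L_x\ne\emptyset$ exactly when $c=0$. Applying $\chi$ to the first identity in (A4) gives
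$$\Pr(V_x\neq\emptyset)=\Pr(c=0).\tag{A5}$$
A large multiple of any point of $V$ lies in $V_x$. This proves Theorem 1. ∎

For $Q=\infty$ and $N\ge2$ there is also a lower bound:
$$P(N,p)\ge\Pr(c=0\text{ with }N-1\text{ lines}).\tag{A6}$$
To see this, condition on line $N$. Choose a strictly increasing $f_N$ for which $x_\mu=f_N(\xi_N^\mu)$ is generic, and apply (A5) to the other lines. The entries of $x$ can be perturbed independently without breaking monotonicity. Given a point of $V_x$, we can therefore separate the thresholds slightly and move every field into its open interval.

## Appendix B. The limit $N\to\infty$

We write "whp" for "with probability tending to one". Until subsection 4, the number of rows is deterministic and satisfies $n=n_c+O(\sqrt{n_c})$. Note that $v$ is of the same order as $n_c$.

Let $M'$ be $M$ without the columns of $\pi_0$, and put $c'=n-\operatorname{rank}M'$. Then $c'-S\le c\le c'$.

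We use two standard facts about uniform permutations [16].

- **Insertion.** Erasing the points outside a set $B$ from the cycles leaves a uniform permutation of $B$, called the induced permutation. The erased points can be reinserted one at a time, by independent choices. With $i$ points present, the next one starts a new cycle, or follows any given point, with probability $1/(i+1)$ each. In particular, the cycles disjoint from $B$ are independent of the induced permutation.
- **Cycle weights.** Give each cycle of length $k$ a weight $w_k$. On $m$ points, the mean product of the weights is the coefficient of $z^m$ in $\exp\sum_kw_kz^k/k$.

### 1. The core for continuous inputs

Let $Q=\infty$, so that $n\sim N\ln N$. We regard the $\pi_j$ as permutations of the $n$ rows. Then $c'$ is the dimension of the space of vectors that sum to zero on every cycle.

Such a vector vanishes at every fixed point. Delete a point fixed by some $\pi_j$, pass to the induced permutations, and repeat. This leaves $c'$ unchanged. The process ends at the *core*, the largest set that no cycle meets in exactly one point. Let $m$ be its size.

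**Lemma B1.** *Given the core, the induced permutations on it are independent uniform derangements. Moreover $m\ge n-2N$ whp, and*
$$m\,e^{N/m}=n+O_P(\sqrt N).\tag{B1}$$

*Proof.* The core equals $B$ exactly when two events occur. First, all permutations induced on $B$ are derangements. Second, the complement of $B$ can be deleted using only cycles disjoint from $B$. The second event is independent of the induced permutations, which proves the first assertion.

After $t$ deletions, $k=n-t$ points remain. At each step reveal only the fixed points of the induced permutations, and delete the smallest of them, say $\mu$.

Given this history, the permutations remain independent and uniform subject to their fixed-point sets. Indeed, deleting a point from a derangement yields either a derangement or a permutation with one fixed point. Within each of these two classes, all outcomes have equally many preimages.

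Let $Y_t$ count the remaining points fixed by no permutation. Stop when $Y_t=n-t$, when $t=2N$, or when some permutation has more than $\ln^2n$ fixed points. The number $\nu$ of cycles of a uniform permutation satisfies $\mathbb E2^\nu=n+1$. So whp every $\pi_j$ has at most $\ln^2n$ cycles, and the third alternative does not occur.

A point $\mu'$ counted by $Y_t$ becomes fixed exactly when $(\mu\,\mu')$ is a 2-cycle on some line. Let $d_i$ be the number of derangements of $i$ points. On a line that has $F$ fixed points and does not fix $\mu$, this event has probability
$$d_{k-F-2}/d_{k-F}=k^{-2}\big(1+O(\ln^2n/n)\big).$$
If $\ell_t$ lines fix $\mu$, it follows that
$$\mathbb E[Y_{t+1}\mid\text{history}]=Y_t\Big(1-\frac N{k^2}+O\Big(\frac{\ell_t+\ln^2n}{n^2}\Big)\Big).$$

Hence $X_t=Y_te^{N/(n-t)}$ has drift $O((\ell_t+\ln^2n)/n)$. The sum of the $\ell_t$ is at most the total number of cycles, so the total drift is whp $O(\ln n)$.

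The decrement of $Y_t$ is at most the number of lines on which $\mu$ lies in a 2-cycle. This number has bounded conditional second moment. The martingale part of $X_t$ at the stopping time is therefore $O_P(\sqrt N)$.

Initially $\mathbb EY_0=n(1-1/n)^N$. Also $\operatorname{Var}Y_0=O(N)$ by the Efron–Stein inequality, since the number of fixed points of a permutation has bounded second moment. Thus $X_t=n+O_P(\sqrt N)$ at the stopping time.

Stopping at $t=2N$ would give $Y_t=n-(1+o_P(1))N$, contradicting $Y_t\le n-2N$. So whp the process stops at the core, where $Y_t=n-t=m$. ∎

### 2. The number of columns

For $Q=\infty$, let $\nu_j$ be the number of cycles that $\pi_j$ induces on the core. For finite $Q$, put $m=n$ and let $\nu_j$ be the number of cycles of $\pi_j$. Set $R=\sum_{j=1}^N(\nu_j-1)$. The columns of each line sum to the all-ones vector, so
$$c'\ge m-R-1.\tag{B2}$$

**Lemma B2.** *The variable $(R-m+n-n_c)/\sqrt v$ converges in law to a standard normal.*

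*Proof.* For finite $Q$, insertion shows that $R$ is a sum of independent Bernoulli variables, with mean $n_c$ and variance $v\to\infty$.

For $Q=\infty$, condition on $m\in[n-2N,n]$. Extracting the coefficient of $z^m$ in $e^{-\lambda z}(1-z)^{-\lambda}$ gives, for a uniform derangement,
$$\mathbb E\lambda^{\nu-1}=\frac{e^{1-\lambda}m^{\lambda-1}}{\Gamma(1+\lambda)}\big(1+O(1/m)\big),$$
uniformly for $\lambda\in[1/2,2]$. The logarithm of the main term is
$$(\lambda-1)(\ln m+\gamma-2)+O((\lambda-1)^2).$$
Take the $N$th power, with $\lambda=e^{s/\sqrt v}$, and use $N/m\to0$. This shows that $[R-N(\ln m+\gamma-2)]/\sqrt v$ is asymptotically standard normal.

For $u\sim N\ln N$, the function $ue^{N/u}$ has derivative $1+o(1)$. So (5) and (B1) give $m-Ny=n-n_c+o_P(\sqrt v)$. The function $N(\ln u+\gamma-2)-u$ vanishes at $u=Ny$ and has derivative $-1+o(1)$ in this range. Its value at $m$ is therefore $n_c-n+o_P(\sqrt v)$. ∎

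### 3. Even sets

**Lemma B3.** *For every $\varepsilon>0$, $\Pr(c'>0,\ R\ge m+\varepsilon\sqrt n)\to0$.*

*Proof.* For $Q=\infty$, condition on a core of size $m\in[n-2N,n]$.

Call a subset $W$ of the $m$ rows *even* for a line if every column of that line has an even sum over $W$. If $c'>0$, take an integer relation between the rows with coprime coefficients and reduce it modulo two. This gives a nonempty set that is even for all lines. Its size $w$ is even.

For one line and a fixed set of size $w$, put
$$\varphi(w)=\Pr(W\text{ even}),\qquad\psi(w)=\mathbb E[2^{\nu-1};\,W\text{ even}].$$
Independence of the lines and Markov's inequality give
$$\Pr(c'>0,\ R\ge m+\Delta)\le\sum_{0<w\le\sqrt m}\binom mw\varphi(w)^N+2^{-\Delta}\sum_{w>\sqrt m}2^{-m}\binom mw\psi(w)^N.\tag{B3}$$

Put $\tau=1-2w/m$. We claim that for large $N$:

1. $\varphi(w)\le3/4$ for $w\le\sqrt m$.
2. $N\ln\psi(w)\le(\frac12+o(1))m$ for $w>\sqrt m$.
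3. $N\ln\psi(w)\le o(m)$ for $w>m/50$.
4. For $w\ge m/4$, $N\ln\psi(w)$ is at most $o(\sqrt m)$ if $Q\le N$, and at most $N\tau^2+o(1)$ if $Q=\infty$.

These bounds suffice. By the first, the first sum in (B3) is at most $(m+1)^{\sqrt m}(3/4)^N\to0$.

In the second sum, the binomial mass of $w\le m/50$ is at most $e^{-0.59m}$, and that of $w<m/4$ is at most $e^{-m/8}$. By the second and third bounds, these ranges contribute $o(1)$.

By the fourth bound, the remaining range contributes at most $e^{o(\sqrt m)}$. For $Q=\infty$ we use here that the binomial average of $e^{N\tau^2}$ is at most $(1-2N/m)^{-1/2}$. Taking $\Delta=\varepsilon\sqrt n$ proves the lemma. It remains to verify the four bounds.

*Continuous inputs.* For an unconditioned permutation of $m$ points, let $u_\lambda(m,w)=\mathbb E[\lambda^\nu;\,W\text{ even}]$. The permutation induced on $W$ must have only even cycles, which corresponds to the generating function $(1-z^2)^{-\lambda/2}$. Inserting the other points contributes the factor $\prod_{i=w}^{m-1}\frac{i+\lambda}{i+1}$. Hence
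$$u_1(m,w)=2^{-w}\binom w{w/2}\le\frac12,\qquad u_2(m,w)=\frac{m+1}{w+1}.\tag{B4}$$

An even set contains no fixed point. Write $(m)_i$ for the falling factorial. Inclusion–exclusion over the fixed points outside $W$ gives, for $\lambda=1,2$,
$$\begin{aligned}\mathbb E[\lambda^\nu;\,W\text{ even, no fixed point}]&=\sum_{i=0}^{m-w}\frac{(-\lambda)^i}{i!}\frac{(m-w)_i}{(m)_i}\,u_\lambda(m-i,w)\\&=u_\lambda(m,w)\big(e^{-\lambda(1-w/m)}+O(1/m)\big).\end{aligned}$$
The last step uses $|(m-w)_i/(m)_i-(1-w/m)^i|\le i^2/m$, which compares sampling with and without replacement.

Dividing by the probability $e^{-1}+O(1/m)$ of a derangement, we obtain
$$\varphi(w)\le\tfrac12e^{w/m}+O(1/m),\qquad\psi(w)=\frac{m+1}{2(w+1)}\big(e^{-\tau}+O(1/m)\big).$$
This gives the first bound. It also gives $\psi(w)\le2m/w$, which implies the second and third because $m\sim N\ln N$. For $w\ge m/4$,
$$\ln\psi(w)=-\tau-\ln(1-\tau)+O(1/m)\le\tau^2+O(1/m),$$
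which is the fourth.

*Finite $Q$.* The probability that every level receives an even number of points of $W$ is at most $1/Q$, as one sees by conditioning on all points but one. Otherwise, every cycle must contain an even number of the levels with odd counts. By (B4) this has probability at most $1/2$. So $\varphi\le3/4$.

Next,
$$2^\nu\,\mathbf 1[W\text{ even}]=\sum_B(-1)^{\#\{\mu\in W:\ \eta^\mu\in B\}},$$
where $B$ runs over all unions of cycles. A given set of $k$ levels is such a union with probability $1/\binom Qk$. Therefore
$$\psi(w)=\frac12\sum_{k=0}^Q\Big(1-\frac{2k}Q\Big)^w\le\frac1{1-e^{-2w/Q}}\le1+\frac Q{2w}.$$

For $w>\sqrt m$, the right side is $1+o(1)$ if $Q\le N^{1/3}$. For larger $Q$ it is at most $1+\sqrt Q$, while $m\sim N\ln Q$. This proves the second bound.

For large $N$ we have $(H_Q-1)/Q\ge(H_N-1)/N$, so $m/Q\ge\ln N-1$. This proves the third bound.

For $w\ge m/4$ we get $N\ln\psi=O(Ne^{-m/(2Q)})$. If $Q\le\sqrt N$, this is $o(1)$. Otherwise it is $O(\sqrt N)=o(\sqrt m)$. ∎

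### 4. Proof of Theorem 2

By (B2) and Lemmas B2 and B3,
$$\Pr(c=0\mid n)=\Phi\big((n_c-n)/\sqrt v\big)+o(1),\tag{B5}$$
uniformly for $n=n_c+O(\sqrt{n_c})$. The same holds with $c'$ in place of $c$.

Since $P$ is nonincreasing in $p$, it suffices to consider $\rho p=n_c+O(\sqrt{n_c})$. Then $n$ is binomial, with mean $\rho p$ and variance $(1+o(1))n_c/S$. Averaging (B5) gives the Gaussian expression in (6) for $\Pr(c=0)$. It remains to pass from $\Pr(c=0)$ to $P$.

For $Q=\infty$ this follows from (3) and (A6), because removing one line changes $n_c$ by $O(\ln N)$.

For finite $Q$, generate an infinite sequence of rows, independent given the permutations, and choose $n$ independently. Let $c(k)$ be the corank of the first $k$ rows, and let $k_1$ be the last $k$ with $c(k)=0$. By (3),
$$P-\Pr(c=0)=\mathbb E\sum_{k>k_1}\Pr(n=k)(-1)^{c(k)}.$$

The rank never exceeds $R+S-1$, and $c(k)$ rises by one whenever the rank does not. The sum therefore splits into at most $R+S-k_1$ runs with alternating signs. By unimodality of the binomial law, each run contributes $O(p^{-1/2})$.

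Apply Lemma B3 on a finite grid of row numbers around $n_c$, with spacing $\varepsilon\sqrt{n_c}$. Since $R=n_c+O_P(\sqrt{n_c})$, this gives $R+S-k_1=o_P(\sqrt p)$. The sum is bounded by $1$ in absolute value, so its expectation tends to zero. ∎

### 5. Proof of Corollary 3

For (a), the lower bound follows from Theorem 2. For the upper bound, take $p=\lceil(1+\varepsilon)p_c\rceil$ and fix the directions. By (3), the storage probability is at most the probability that $M$ has at least $n$ columns.

The number of columns and $n$ are both sums of independent Bernoulli variables. Their means are $(1+o(1))n_c$ and at least $(1+\varepsilon)n_c$, respectively. Chernoff's inequality gives the bound $2e^{-\delta n_c}$ for some $\delta=\delta(\varepsilon)>0$. Since $n_c/N\to\infty$, this still tends to zero after summing over the $2^N$ choices of directions.

For (b), replace (2) by the equations $h^\mu+x_\mu=0$ and average using (A1) alone. For generic $x$, they are solvable with probability $\Pr(c'=0\mid n=p)$. This is an upper bound for the probability in question.

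The argument for (A6) gives the same expression with $N-1$ lines as a lower bound. Indeed, it puts $0$ in the interior of the cone of fields, which is then all of $\mathbb R^p$. Now use (B5) and monotonicity in $p$. ∎

## Appendix C. The BEG capacity

By monotonicity in $p$, we may assume that $p$ is of order $N\ln N$.

**Odd synapses.** The values of an odd nondecreasing function at $p$ symmetric continuous inputs range over a uniformly random closed chamber of the group of signed permutations. Identity (A1) holds for this group, since both sides again equal the order of the stabilizer.

The fixed space of a signed permutation has one basis vector for each cycle whose signs multiply to $+1$. That vector has entries $\pm1$ on the cycle and zero elsewhere. So the averaging of closed polyhedra in Appendix A applies, with a signed cycle matrix in which each cycle is kept independently with probability $1/2$.

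For $n$ rows, with $n$ of order $N\ln N$, the number of nonzero columns is
$$R_+=(\tfrac12+o_P(1))N\ln N.$$
The rows are therefore whp dependent if $n\ge\frac{1+\varepsilon}2N\ln N$.

We show that they are whp independent if $n\sim\frac{1-\varepsilon}2N\ln N$ with $0<\varepsilon\le0.1$, and hence for all smaller $n$. The signs disappear modulo two. So (B3) applies with $m=n$, with $R_+$ in place of $R$, and with $w$ of either parity. In $\psi$, the weight is now $2$ to the number of kept cycles.

By (B4), some cycle meets $W$ in an odd number of points with probability at least $1/2$. That cycle is kept with probability $1/2$. Thus $\varphi\le3/4$.

In $\psi$, a cycle has mean weight $1/2$ if it meets $W$ in an odd number of points, and $3/2$ otherwise. The permutation induced on $W$ therefore contributes the coefficient of $z^w$ in $(1-z)^{-1}(1+z)^{-1/2}$. This is a partial sum of an alternating series whose terms decrease from $1$, so it is at most $1$. Inserting the other points gives
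$$\psi(w)\le\prod_{i=w}^{n-1}\frac{i+3/2}{i+1}\le\sqrt{n/w}.$$
The second sum in (B3) is thus at most
$$e^{-0.59n}n^{N/4}+50^{N/2}=e^{O(N)}.$$
Take $\Delta=\varepsilon n/2$. Since $R_+\ge n+\Delta$ whp, the rows are whp independent.

**Strict inequalities.** For each system of inequalities below, define $V_x$ as before, by making the inequalities weak and adding $x$ to the field. Strict solvability implies $V_x\ne\emptyset$ by scaling.

Conversely, the offsets $x$ with $V_x\ne\emptyset$ form a rational convex polyhedral cone. If this cone contains both $x$ and $-x$ for one generic $x$, it is the whole space, because its lineality space is rational. For a system of sign constraints, offsets opposite to the required signs then give a strict solution.

So a system of sign constraints is whp strictly solvable whenever $\Pr(V_x\neq\emptyset)\to1$ for generic $x$.

**The two fields.** Storage requires $\xi_0^\mu h^\mu>0$ on the active patterns. By (A3), with a single threshold at zero, these constraints become $\mathrm{Bin}(p,a/2)$ equations for the signed cycle matrix. They are therefore whp solvable if $ap\le(1-\varepsilon)N\ln N$, and whp unsolvable if $ap\ge(1+\varepsilon)N\ln N$. This proves the upper bound in Theorem 4.

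Below this load we also find a field $\theta$ that is positive on the active patterns and negative on the others. Generate the activity of each output as follows. With probability $2(1-a)$, toss a fair coin. With probability $2a-1$, declare the output active. This is where $a\ge1/2$ is used.

For patterns of the second kind, strengthen the weak inequality to $\theta^\mu+x_\mu=0$. Average over the fair coins and over the orderings of the $|\xi_j^\mu|$. This leaves $\mathrm{Bin}(p,a)$ equations with matrix $M'$. Their number is whp at most $(1-\varepsilon/2)n_c$, so they are whp independent, by (B5) and monotonicity in $n$. The required $\theta$ therefore exists whp.

By a union bound, $h$ and $\theta$ exist simultaneously whp; their independence is not needed. Multiplying $\theta$ by a large constant gives $|h^\mu|+\theta^\mu$ the sign of $\theta^\mu$. All patterns are then stored.

**Constant $\theta$.** We may write $\theta=-b$ with $b\ge0$. The conditions become $\xi_0^\mu h^\mu>b$ for active outputs and $|h^\mu|<b$ for zero outputs.

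For $a=2/3$, (A3) turns the weak system into $n\sim\mathrm{Bin}(p,2/3)$ equations $h^\mu+x_\mu=\pm b$, with $b\ge0$. For generic $x$ they have no solution if $n>R_++1$. They have a solution with $b=0$ if the signed cycle matrix has independent rows.

Finally, suppose that all offsets are feasible. Take $x_\mu=-2\xi_0^\mu$ and replace $b$ by $b+1$ to obtain a strict solution. The threshold is therefore given by $\frac23p=\frac12N\ln N$. ∎
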